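# The price of non-equilibrium in Schrödinger bridges: from polynomial time to exponential hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrödinger bridges are easy to sample when the reference drift is linear, even if it is not a gradient, whereas solvers for nonlinear references become slow and inaccurate in high dimension. We determine how much of this cost belongs to the problem itself. Consider a smooth reference in $\mathbb R^d$ that contracts at unit rate, run for a time $T$. Let $\omega$ measure the force left over after removing a gradient or linear part. For $\omega$ below a constant and $T$ above a constant, the number of drift evaluations needed to sample the bridge is
$$\exp\Theta\big(d\,(\omega^2+e^{-T})\big)$$
up to polynomial factors. The upper bound is an algorithm that sees the marginals only through samples. The lower bound holds for every algorithm, with known Gaussian marginals. Equilibrium references therefore become tractable at a sharp horizon $T\approx\log d$, twice the mixing time. In contrast, a nonlinear non-gradient force of any fixed size can make the problem exponentially hard long after the reference has mixed. For explicitly given drifts the problem is NP-hard as soon as $\omega\ge d^{-1/2+\alpha}$.

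## 1 Introduction

Suppose that a population of diffusing particles is observed at two times, and that we have a model of the forces acting on it. The Schrödinger bridge problem (SBP) asks for the most likely evolution between the observations [12]. The model enters as a reference process
$$dX_t=f(X_t)\,dt+\sqrt2\,dB_t,\qquad 0\le t\le T. \tag{1}$$
For cells and other driven systems, $f$ is neither a gradient nor linear.

Zhang and Stumpf [23] showed that the first difficulty is harmless in the absence of the second. For a multivariate Ornstein–Uhlenbeck (mvOU) reference they obtain closed forms between Gaussians and a simulation-free method for other marginals. They find solvers for general drifts slower and less accurate, describe a trade-off between tractable and expressive references, and point to linearisation as the link between the two. This leaves a basic question open. Is a nonlinear non-equilibrium reference expensive only for present methods, or for all methods? And is the cause nonlinearity, broken detailed balance, or the two together?

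We answer this for contracting drifts. These have one fixed point and no metastability, and they are cheap to simulate forwards, so any difficulty comes from bridging. Our main result is a formula for the exponent of the complexity, with matching upper and lower bounds. One term, $de^{-T}$, is the price of nonlinearity, and it vanishes as the reference forgets its initial state. The other, $d\omega^2$, is the price of running the reference backwards. It is zero for gradient drifts and for linear drifts, and it does not decay with $T$. At long horizons, hardness therefore requires nonlinearity and broken detailed balance together.

## 2 Background and related work

### 2.1 Schrödinger bridges

Write $\mathbb Q_x$ for the law of (1) started at $x$, $p_t$ for its transition density, and $\mathbb Q^{xy}$ for its bridge from $x$ to $y$. For Lipschitz $f$, the density $p_t$ is continuous and has two-sided Gaussian bounds [8]. The Schrödinger bridge between $\rho_0$ and $\rho_T$ is
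$$\mathbb P^\star=\int\mathbb Q^{xy}\,d\pi^\star(x,y),\qquad \pi^\star=\arg\min_{\pi\in\Pi(\rho_0,\rho_T)}\Big\{-\int\log p_T\,d\pi+\mathrm{KL}(\pi\,|\,\rho_0\otimes\rho_T)\Big\}.$$
This is the usual entropy minimiser whenever the entropy is finite, and the definition also covers point masses. If the marginals have second moments, the cost is integrable and bounded below. Then $\pi^\star$ is unique, and its density with respect to $\rho_0\otimes\rho_T$ is $p_T(x,y)$ times a function of $x$ times a function of $y$ [16, Theorem 4.2].

### 2.2 Time reversal and the model of computation

**The defect.** Let $q\propto e^{-V}$ be a probability density, which we regard as a trial steady state. Define
$$\tilde f=-f-2\nabla V,\qquad \kappa=\frac{\Delta q-\nabla\cdot(fq)}{q}=|\nabla V|^2-\Delta V+f\cdot\nabla V-\nabla\cdot f.$$
If $q$ is stationary, then $\kappa=0$ and $\tilde f$ is the drift of the reversed process.

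Fix $L\ge3$. An *instance with defect $\omega$* consists of smooth $f,V$ and marginals $\rho_0,\rho_T$ satisfying the following.

- **(A1)** $f$ and $\nabla V$ are $L$-Lipschitz, $|f(0)|,|\nabla V(0)|\le L\sqrt d$, and $\langle f(x)-f(x'),x-x'\rangle\le-|x-x'|^2$.
- **(A2)** For some symmetric $M$ with $I\preceq M\preceq LI$, we have $\langle M(\tilde f(x)-\tilde f(x')),M(x-x')\rangle\le-|M(x-x')|^2/L$.
- **(A3)** $|\nabla\kappa(x)|\le\omega(\sqrt d+|x|)$.
- **(A4)** $\int e^{|x|^2/L^2}d\rho\le e^d$ for $\rho=\rho_0,\rho_T$.

**Examples.** For drifts satisfying (A1), and after enlarging $L$ if necessary, the class contains the following.

1. *Equilibrium.* If $f=-\nabla V$, then $\tilde f=f$ and $\omega=0$.
2. *mvOU.* If $f(x)=A(x-m)$, solve $A\Sigma+\Sigma A^\top=-2I$ and take $q=\mathcal N(m,\Sigma)$. Then $\omega=0$ and $\tilde f(x)=\Sigma A^\top\Sigma^{-1}(x-m)$. Condition (A2) holds with $M=\Sigma^{-1}$.
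3. *A residual force.* Add to either example a field $g$ with $\|\nabla g\|_{\rm op}\le\omega$ and $|g(0)|,|\nabla(\nabla\cdot g)|\le\omega\sqrt d$, for small $\omega$. Then $\kappa=g\cdot\nabla V-\nabla\cdot g$, and the defect is at most $(2L+1)\omega$.

**Solvers.** A *query* at $x$ returns $f(x)$, $\nabla V(x)$ and their derivatives at $x$. A solver is a randomised algorithm that makes adaptive queries, draws samples of the marginals, and outputs a piecewise linear path $\hat X$. It is *$\varepsilon$-accurate* if $\hat X$ can be coupled with $X\sim\mathbb P^\star$ so that
$$\Pr\big(\|\hat X-X\|>\varepsilon\big)\le\varepsilon,\qquad\text{where }\|X\|=\sup_{t\le T}|X_t|.$$
Let $\mathrm{Comp}(d,T,\omega)\ge1$ be the least query budget of a solver that is $\frac14$-accurate on every instance with defect $\omega$. A method that trains a network on drift evaluations and then generates paths is a solver in this sense.

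### 2.3 Related work

Closed forms and simulation-free training are available for Brownian and linear references [6, 21, 23]. General references are treated by repeated simulation or learned bridges [17, 19, 22]. We know of no earlier matching complexity bounds for nonlinear references, and of no separation between equilibrium and non-equilibrium references.

Our algorithm is closest to that of Bladt, Finch and Sørensen [4], who run the reversed process from $y$ and couple it to a path from $x$. They need the exact steady state, and they study the cost as a function of $T$. Exact simulation of multivariate bridges is developed in [5].

We use several other known ideas. Weighted reverse diffusions come from [3, 14], and coupling by change of measure from [2]. Particle approximations of Feynman–Kac measures are classical [7]; see [13] for bridges and [20] for recent guarantees. A Lipschitz condition on the stationary residual is used in [15] to prove log-Sobolev inequalities. Empirical entropic transport with a known bounded cost is analysed in [18].

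Lower bounds for non-log-concave sampling hide a mode in a small region [10, 11]. We also hide a region, but a contracting reference has no second well to hide. Our constructions hide a route that only the conditioned process wants to take.

## 3 The complexity of non-equilibrium Schrödinger bridges

Constants $c,C,\omega_0,T_0>0$ depend only on $L$. All proofs are in Appendix A.

**Theorem 1 (Complexity of the SBP).** *Let $0\le\omega\le\omega_0$, $T\ge T_0$ and $K=d(\omega^2+e^{-T})$. Then*
$$cK-C\log(dT)\ \le\ \log\mathrm{Comp}(d,T,\omega)\ \le\ CK+C\log(dT).$$

### 3.1 Bridges by reversal and coupling

Let $\tilde{\mathbb Q}_y$ be the law of
$$dY_s=\tilde f(Y_s)\,ds+\sqrt2\,d\tilde B_s,\qquad Y_0=y. \tag{2}$$
We correct for the error in the trial steady state by tilting:
$$d\nu_y=h(y)^{-1}e^{\int_0^T\kappa(Y_s)ds}\,d\tilde{\mathbb Q}_y,$$
where $h(y)$ normalises. The path $Z_t=Y_{T-t}$ ends at $y$, but it starts at the wrong point.

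To move its start to $x$, put $\Gamma_t=3s^2-2s^3$ with $s=\min(T-t,1)$, and solve
$$\dot\zeta_t=\frac{f(Z_t+\Gamma_t\zeta_t)-f(Z_t)}{\Gamma_t},\qquad\zeta_0=x-Z_0. \tag{3}$$
Set $v_t=\dot\Gamma_t\zeta_t$ and
$$X_t=Z_t+\Gamma_t\zeta_t,\qquad G=\exp\int_{T-1}^T\Big(\tfrac12\dot v_t\cdot Z_t+\tfrac12v_t\cdot f(Z_t)-\tfrac14|v_t|^2\Big)dt. \tag{4}$$

**Proposition 1 (Exact weighted representation).** *Let $\omega\le\omega_0$ and $T\ge T_0$. For all $x,y$ and all bounded measurable $F$,*
$$\nu_y[G\,F(X)]=k(x,y)\,\mathbb Q^{xy}[F],\qquad k(x,y)=\frac{p_T(x,y)}{q(y)h(y)}.$$
*Moreover,*
$$|\log G|\le Ce^{-T}\big(d+|x|^2+\|Z\|^2\big). \tag{5}$$

This separates the two terms of $K$. Sampling $\nu_y$ costs $e^{O(d\omega^2)}$, and correcting by $G$ costs $e^{O(de^{-T})}$.

### 3.2 General marginals

The unknown factor $q(y)h(y)$ depends on one endpoint only, so Sinkhorn scaling removes it. We can therefore apply Sinkhorn directly to the random weights $G$, using a single path for each pair of samples. Let $\kappa_R$ be $\kappa$ composed with the projection onto the ball of radius $R$.

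> **Algorithm 1: reverse, couple and scale**
>
> **Input:** batch size $n$, particle number $N$, radius $R$.
>
> 1. Draw $x_1,\dots,x_n\sim\rho_0$ and $y_1,\dots,y_n\sim\rho_T$.
> 2. Independently for each pair $(i,j)$:
>    - Split $[0,T]$ into $\lceil T\rceil$ equal blocks, and start $N$ particles at $y_j$ with equal weights.
>    - In each block, every particle picks a parent in proportion to the current weights and extends the parent's path by (2). Its new weight is $\exp\int_{\rm block}\kappa_R(Y_s)ds$.
>    - Draw one final path $Y$ in proportion to the weights. Compute $(X^{ij},G_{ij})$ from (3) and (4) with $x=x_i$.
> 3. Use Sinkhorn iterations to scale $(G_{ij})$ to a probability matrix $S$ with nearly uniform marginals.
> 4. Return $X^{ij}$ with probability $S_{ij}$.

**Theorem 2 (Upper bound).** *Let $\omega\le\omega_0$, $T\ge T_0$ and $0<\varepsilon<\frac12$. With suitable parameters and Euler discretisation, Algorithm 1 is $\varepsilon$-accurate. It uses at most $e^{CK}(dT/\varepsilon)^C$ queries and real arithmetic operations, and at most $e^{Cde^{-T}}(dT/\varepsilon)^C$ samples of each marginal.*

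### 3.3 Lower bounds

The constants in this subsection are absolute, and all instances satisfy (A1)–(A4) with $L=3$.

**Theorem 3 (Lower bounds with Gaussian marginals).** *Fix $T\ge2$, $\sigma\in[0,1]$ and $\omega\in(0,1]$. Consider either of the following families.*

*(a) Nearly linear references: $V=|x|^2$ and $f=-2x+g$, where $g$ has compact support, $\|\nabla g\|_{\rm op}\le\omega$, and the defect is at most $\omega$. The marginals are $\mathcal N(0,\sigma^2I)$ and $\mathcal N(\sqrt d\,e_1,\sigma^2I)$. Put $K_*=d\omega^2$.*

*(b) Equilibrium references: $f=-\nabla V$ with $I\preceq\nabla^2V\preceq3I$ and $|f(0)|\le\sqrt d$. Both marginals are $\mathcal N(\sqrt d\,e_1,\sigma^2I)$. Put $K_*=de^{-T}$.*

*Suppose $K_*\ge C\log(dT)$. Any solver whose output, on every member of the family, can be coupled to lie within $c\sqrt{K_*}$ of $X\sim\mathbb P^\star$ with probability $\frac34$ needs at least $e^{cK_*}$ queries.*

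The solver may know the marginals and use unlimited computation. Hardness also persists when the drift is not a black box.

**Theorem 4 (Explicit drifts).** *Fix $\alpha\in(0,\frac12)$ and an integer horizon $2\le T(d)\le d$ computable in time polynomial in $d$. Consider family (a) with $\omega=d^{-1/2+\alpha}$ and with $g$ given by a formula of polynomial size. Unless $\mathsf{NP}=\mathsf{RP}$, it has no $\frac14$-accurate polynomial-time solver.*

## 4 Results

We record the consequences for $T_0\le T\le d^{O(1)}$. Complexities are worst case, up to polynomial factors.

| Reference | $T=\vartheta\log d$, $0<\vartheta<1$ | $T\ge\log d$ |
|---|---|---|
| Gradient | $\exp\Theta(d^{1-\vartheta})$ | polynomial |
| Defect $\omega=d^{-\beta}$, $0<\beta<\frac12$ | $\exp\Theta(d^{1-\min(\vartheta,2\beta)})$ | $\exp\Theta(d^{1-2\beta})$ |
| Fixed defect $\omega\in(0,\omega_0]$ | $\exp\Theta(d)$ | $\exp\Theta(d)$ |

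**The tractable region.** By Theorems 1 and 2, the class is solvable in polynomial time exactly when
$$\omega=O\big(\sqrt{\log d/d}\,\big)\qquad\text{and}\qquad T\ge\log d-\log\log d-O(1).$$
No smoothness or log-concavity of the marginals is needed.

**Mixing is not enough.** A reference started at distance $\sqrt d$ from its fixed point mixes by time $\frac12\log d+O(1)$. Equilibrium bridges stay hard for twice as long. Non-equilibrium bridges stay hard at every polynomial horizon.

**Linearisation.** In the hard instances of family (a), the drift equals its linearisation outside a region $H$. When $d\omega^2\gg\log d$, the mvOU Schrödinger bridge avoids $H$ with probability tending to one, and the true bridge enters $H$ with probability tending to one (Appendix A.6). A linear reference can thus agree exactly with the true drift along almost all paths it generates, and still give an almost singular path law.

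**Data and computation.** The sample bound in Theorem 2 does not involve $\omega$. In this regime the residual force raises the computational cost and leaves the data requirement unchanged.

## 5 Discussion

At long horizons, gradient and mvOU references are tractable for the same reason: their steady state is known, so they can be run backwards. Theorem 1 gives the cost of losing this knowledge. The computational trade-off observed in [23] is therefore intrinsic, although the tractable side includes many nonlinear references.

**Limitations.** The bounds are worst case, and the polynomial factors are not optimised. Algorithm 1 has not been tested numerically. We treat contracting drifts with isotropic noise. For $\omega>\omega_0$ or $2\le T<T_0$, the lower bound is already exponential in $d$, and we do not prove a matching upper bound. The algorithm uses the trial potential $V$, and we do not know whether a bound on $\nabla f-\nabla f^\top$ alone would suffice.

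## References

[1] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.

[2] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.

[3] C. Bayer, J. Schoenmakers. Simulation of forward-reverse stochastic representations for conditional diffusions. Ann. Appl. Probab., 2014.

[4] M. Bladt, S. Finch, M. Sørensen. Simulation of multivariate diffusion bridges. J. R. Stat. Soc. B, 2016.

[5] J. Blanchet, J. Jin, H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.

[6] C. Bunne, Y.-P. Hsieh, M. Cuturi, A. Krause. The Schrödinger bridge between Gaussian measures has a closed form. AISTATS, 2023.

[7] P. Del Moral. *Feynman–Kac Formulae.* Springer, 2004.

[8] F. Delarue, S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. J. Funct. Anal., 2010.

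[9] B. Delyon, Y. Hu. Simulation of conditioned diffusion and application to parameter estimation. Stoch. Process. Appl., 2006.

[10] R. Ge, H. Lee, A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. NeurIPS, 2018.

[11] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

[12] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. Discrete Contin. Dyn. Syst., 2014.

[13] M. Lin, R. Chen, P. Mykland. On generating Monte Carlo samples of continuous diffusion bridges. J. Amer. Statist. Assoc., 2010.

[14] G. Milstein, J. Schoenmakers, V. Spokoiny. Transition density estimation for stochastic differential equations via forward-reverse representations. Bernoulli, 2004.

[15] P. Monmarché, Z. Ren, S. Wang. Time-uniform log-Sobolev inequalities with applications to propagation of chaos. Electron. J. Probab., 2024.

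[16] M. Nutz. *Introduction to Entropic Optimal Transport.* Lecture notes, 2022.

[17] K. Petrović et al. Curly flow matching for learning non-gradient field dynamics. NeurIPS, 2025.

[18] P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. Ann. Statist., 2025.

[19] Y. Shen, R. Berlinghieri, T. Broderick. Multi-marginal Schrödinger bridges with iterative reference refinement. AISTATS, 2025.

[20] S. Strasman, G. Victorino Cardoso, S. Le Corff, V. Lemaire, A. Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780, 2026.

[21] A. Tong et al. Simulation-free Schrödinger bridges via score and flow matching. AISTATS, 2024.

[22] F. Vargas, P. Thodoroff, A. Lamacraft, N. Lawrence. Solving Schrödinger bridges via maximum likelihood. Entropy, 2021.

[23] S. Y. Zhang, M. P. H. Stumpf. Learning non-equilibrium diffusions with Schrödinger bridges: from exactly solvable to simulation-free. NeurIPS, 2025. arXiv:2505.16644.

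## Appendix A. Theoretical results

Constants may change from line to line. In A.1–A.5 we assume $\omega\le\omega_0\le1$ and $T\ge T_0\ge2$, and we write $D=d+\log T$.

### A.1 Some estimates on the reversed dynamics

Let $O$ be a centred Ornstein–Uhlenbeck process in $\mathbb R^j$ with rates in $\{1,2\}$, either stationary or started at $0$. On a unit interval, $\mathbb E\sup|O|\le C\sqrt j$. Gaussian concentration and a union bound give
$$\Pr(\|O\|>t)\le2Te^{-t^2/C}\qquad\text{for }t\ge C\sqrt j. \tag{6}$$

**Lemma 1.**

*(i) Two solutions of (2) with the same noise satisfy $|Y_s-Y'_s|\le Le^{-s/L}|Y_0-Y_0'|$.*

*(ii) Let $\Psi$ be a $\Lambda$-Lipschitz function, for the uniform norm, of a solution with fixed start on an interval of length at most $1$. Then $\mathbb Ee^{\lambda(\Psi-\mathbb E\Psi)}\le e^{C\lambda^2\Lambda^2}$ for all real $\lambda$.*

*(iii) If a bounded drift $b_s$ is added to (2), then $\|Y\|\le C(|y|+\sqrt d+\|b\|+\|O\|)$, where $dO=-O\,ds+\sqrt2\,d\tilde B$ and $O_0=0$.*

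*Proof.* Part (i) follows from (A2). By Grönwall's inequality, the path is a $C$-Lipschitz function of the noise on a unit interval, so (ii) is Gaussian concentration. For (iii), $Y-O$ is differentiable, and (A2) gives
$$\tfrac{d}{ds}|M(Y-O)|\le-|M(Y-O)|/L+L\,|\tilde f(O)+O+b|.$$
Integrate this and use (A1). ∎

Let $\nu_y^R$ be defined like $\nu_y$, with $\kappa_R$ in place of $\kappa$. For $R\ge\sqrt d$, the function $\kappa_R$ is bounded and $2\omega R$-Lipschitz. By Lemma 1(i),
$$h^R_t(z):=\tilde{\mathbb Q}_z\big[e^{\int_0^t\kappa_R}\big]\quad\text{satisfies}\quad|\nabla\log h_t^R|\le C\omega R\quad\text{for all }t. \tag{7}$$

**Lemma 2.** *The normaliser $h(y)$ is finite. For $R\ge R_y:=C(|y|+\sqrt D)$,*
$$\mathrm{TV}(\nu_y,\nu_y^R)+\nu_y(\|Y\|>R)\le e^{-R^2/C}.$$

*Proof.* By Doob's transform, under $\nu_y^R$ the path solves (2) with the added drift $2\nabla\log h^R_{T-s}(Y_s)$. If $\omega_0$ is small, (7) and Lemma 1(iii) give $\|Y\|\le R/4+C\|O\|$. By (6),
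$$\nu_y^R(\|Y\|>R/2)\le\delta_R:=e^{-R^2/C}.$$
The measures $\nu^R_y$ and $\nu_y^{2R}$ have the same conditional law on $\{\|Y\|\le R\}$. Their distance is therefore at most $\delta_R+\delta_{2R}$. Hence $\nu_y^{2^jR}$ converges in total variation as $j\to\infty$.

The limit is a probability measure proportional to $e^{\int\kappa}\,\tilde{\mathbb Q}_y$ on every bounded set of paths. So $h(y)<\infty$ and the limit is $\nu_y$. Summing the errors gives the estimate. ∎

Put $\Xi=D+|x|^2+\|Z\|^2$, and note that $|y|\le\|Z\|$. For large $C$, Lemma 2 and (A4) give
$$\nu_y[e^{\Xi/C}]\le e^{D+|x|^2+|y|^2},\qquad\mathbb E\,e^{\Xi/C}\le e^D, \tag{8}$$
where the second expectation also averages over $(x,y)\sim\rho_0\otimes\rho_T$.

### A.2 Proof of Proposition 1

**The weight.** By (A1), $|\zeta_t|\le e^{-t}|\zeta_0|$ and $|\dot\zeta_t|\le L|\zeta_t|$. So $\zeta$ extends to $t=T$, and $X_0=x$, $X_T=Z_T$. The function $v$ vanishes on $[0,T-1]$ and at $T$, and $|v|+|\dot v|\le Ce^{-T}|x-Z_0|$. This proves (5).

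The map $Z\mapsto(X,G)$ is continuous for the uniform norm. Indeed, (3) is a regular ODE on $[0,T-s]$, and $\dot\zeta$ stays bounded on the remaining interval, whose length $s$ is arbitrary.

**Change of starting point.** Let $Z\sim\mathbb Q_z$ be driven by $B$. Then $v$ is adapted and bounded, and
$$dX_t=(f(X_t)+v_t)\,dt+\sqrt2\,dB_t.$$
Substituting $\sqrt2\,dB=dZ-f(Z)dt$ and integrating by parts shows that
$$G=\exp\Big(-\tfrac1{\sqrt2}\int v\cdot dB-\tfrac14\int|v|^2dt\Big).$$
Girsanov's theorem gives
$$\mathbb Q_z[G\,F(X)]=\mathbb Q_x[F]\quad\text{for every }z. \tag{9}$$

**Reversal.** Wiener measure with variance $2t$ and Lebesgue initial law is invariant under time reversal. With respect to it, $\int q(z)\mathbb Q_z\,dz$ has density
$$q(Z_0)\exp\Big(\tfrac12\int f\circ dZ-\int\big(\tfrac14|f|^2+\tfrac12\nabla\cdot f\big)dt\Big), \tag{10}$$
where $\circ$ denotes the Stratonovich integral. The reversal of $\int q(y)\tilde{\mathbb Q}_y\,dy$ has density
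$$q(Z_T)\exp\Big(-\tfrac12\int\tilde f\circ dZ-\int\big(\tfrac14|\tilde f|^2+\tfrac12\nabla\cdot\tilde f\big)dt\Big).$$
Since $f+\tilde f=-2\nabla V$, the ratio of the first density to the second is $e^{\int\kappa(Z_t)dt}$. Integrate (9) against $q(z)\,dz$ and disintegrate in $X_T=Z_T=y$. For almost every $y$ we obtain
$$q(y)\,\tilde{\mathbb Q}_y\big[e^{\int\kappa}\,G\,F(X)\big]=p_T(x,y)\,\mathbb Q^{xy}[F]. \tag{11}$$

**Every endpoint.** Let $F$ be bounded and continuous, and depend only on the path on $[0,T-s]$. Such functions determine the measures in (11). The right side equals $\mathbb Q_x[F\,p_s(X_{T-s},y)]$, which is continuous in $y$.

On the left, insert a continuous cutoff in $\|Y\|$. The result is continuous in $y$ by Lemma 1(i). Lemma 2 shows that $h$ is locally bounded, since $h(y)\le2\tilde{\mathbb Q}_y[e^{\int\kappa};\|Y\|\le R_y]$. By (5) and Lemma 2, for large $T_0$ the error from the cutoff tends to zero locally uniformly in $y$. Both sides of (11) are thus continuous, and it holds for every $y$. ∎

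### A.3 The particle approximation

**Lemma 3.** *Let $R\ge\sqrt d$ and $0<\delta<\frac12$. If $N\ge e^{C\omega^2R^2}(T/\delta)^C$, then the path $Y$ in step 2, started at $y$ and simulated exactly, has law within $\delta$ of $\nu_y^R$ in total variation.*

*Proof.* Put $m=\lceil T\rceil$, $t_k=kT/m$, $\Lambda=\omega R$ and $h_k=h^R_{T-t_k}$. Fix a test function $0\le F\le1$. Let $F_k$ be its conditional expectation under $\nu_y^R$ given the path up to $t_k$.

For particle $i$ of generation $k$, let $H_i$ be its weight times $h_k$ at its endpoint. Define
$$A_k=\frac{\sum_iH_i\,F_k(\text{path }i)}{\sum_iH_i}.$$
Then $A_0=\nu_y^R[F]$, and $\mathbb EA_m$ is the mean of $F$ at the output.

*One generation.* Given a parent ending at $z$, the Markov property gives
$$\mathbb E[H\mid\text{parent}]=h_{k-1}(z),\qquad\mathbb E[HF_k\mid\text{parent}]=h_{k-1}(z)\,F_{k-1}(\text{parent}).$$
Write $\mathbb E'$ for expectation given all earlier generations. Under it the new particles are i.i.d., and $\mathbb E'[H(F_k-A_{k-1})]=0$. Since $|A_k-A_{k-1}|\le1$,
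$$|A_k-A_{k-1}|\le\frac{|\sum_iH_i(F_k(\text{path }i)-A_{k-1})|}{N\,\mathbb E'H}+\Big|1-\frac{\sum_iH_i}{N\,\mathbb E'H}\Big|.$$
Each term has mean at most $(\mathbb E'H^2/N)^{1/2}/\mathbb E'H$. By (7), $\log H$ is a $C\Lambda$-Lipschitz function of the new block. Lemma 1(ii) and Jensen's inequality give $\mathbb E[H^2\mid\text{parent}]\le e^{C\Lambda^2}h_{k-1}(z)^2$. Therefore
$$\mathbb E'|A_k-A_{k-1}|\le\frac{2e^{C\Lambda^2}}{\sqrt N}\cdot\frac{\max h_{k-1}}{\min h_{k-1}}, \tag{12}$$
with the extrema taken over generation $k-1$.

*The spread of a generation.* Fix $k$. Let $\Psi_l(z)$ be the mean of $\log h_k$ after running (2) from $z$ for time $t_k-t_l$. By Lemma 1(i), $\Psi_l$ is $C\Lambda e^{-(k-l)/C}$-Lipschitz. Along any ancestral line,
$$\log h_k(Y_{t_k})-\Psi_0(y)=\sum_{l=1}^k\big(\Psi_l(Y_{t_l})-\Psi_{l-1}(Y_{t_{l-1}})\big).$$
For each particle of generation $l$, the corresponding increment is centred given the past and the choice of parent. By Lemma 1(ii), it is sub-Gaussian at scale $C\Lambda e^{-(k-l)/C}$.

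There are at most $Nm$ such increments, and we bound them all at once. With probability at least $1-\delta/(2m)$, every particle of generation $k$ satisfies
$$|\log h_k-\Psi_0(y)|\le C\Lambda\sqrt{\log(4Nm^2/\delta)}\le\tfrac18\log(4Nm^2/\delta)+C\Lambda^2.$$
Summing (12) over $k$ gives
$$\mathbb E|A_m-A_0|\le\tfrac\delta2+2m\,e^{C\Lambda^2}(4m^2/\delta)^{1/4}N^{-1/4}\le\delta.\qquad∎$$

### A.4 Sinkhorn scaling of random weights

In this subsection, the paths in step 2 are exact, conditionally independent samples of $\nu_{y_j}$. Since $k(x,y)=\nu_y[G]$, the bounds (5) and (8) with Jensen's inequality give, for large $T_0$,
$$|\log k(x,y)|\le Ce^{-T}(D+|x|^2+|y|^2). \tag{13}$$
Write $d\pi^\star=\varphi(x)\psi(y)k(x,y)\,d\rho_0\,d\rho_T$. Multiplying the two marginal constraints gives
$$\frac1{\varphi(x)\psi(y)}=\int\frac{k(x,y')\,k(x',y)}{k(x',y')}\,d\pi^\star(x',y').$$
Bound this integral below by Jensen's inequality, and above by Cauchy–Schwarz, using (A4) both times. This shows that $\log(\varphi(x)\psi(y))$ also obeys the bound in (13).

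Set $W_{ij}=\varphi(x_i)\psi(y_j)G_{ij}$. Proposition 1 and (8) yield
$$\mathbb E[W_{ij}F(X^{ij})]=\mathbb P^\star[F],\qquad\mathbb E[W_{ij}\mid x_i]=\mathbb E[W_{ij}\mid y_j]=1,\qquad\mathbb EW_{ij}^2\le w:=Ce^{Cde^{-T}}. \tag{14}$$

**Lemma 4.** *Let $0<\delta<\frac12$ and $n\ge4w/\delta^2$. Let $\hat G$ be any random matrix with $|\log(\hat G_{ij}/G_{ij})|\le\delta$. Let $S$ be a Sinkhorn iterate of $\hat G$, after at least one row and one column normalisation, whose marginals are within $\delta$ of uniform in $\ell^1$. If $(i,j)$ is drawn from $S$, then*
$$\mathrm{TV}\big(\mathrm{Law}(X^{ij}),\mathbb P^\star\big)\le C\sqrt{\delta\,(D+\log n)}.$$

*Proof.* By (14), it suffices to bound $\mathbb E\|S-W/n^2\|_1$.

Let $\mathrm{err}$ be the total $\ell^1$ distance of the two marginals of $W/n^2$ from uniform. The entries of row $i$ are i.i.d. given $x_i$, and those of column $j$ are i.i.d. given $y_j$. Hence $\mathbb E\,\mathrm{err}^2\le4w/n\le\delta^2$.

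Put $\hat W_{ij}=\varphi(x_i)\psi(y_j)\hat G_{ij}/n^2$. Then $\|\hat W-W/n^2\|_1\le2\delta(1+\mathrm{err})$. The marginals of $\hat W$ and $S$ therefore differ by at most $C(\delta+\mathrm{err})$.

The number $b=C\max_{ij}\Xi_{ij}$ bounds every $|\log\hat G_{ij}|$ and every $|\log(\varphi(x_i)\psi(y_j))|$. By (8), $\mathbb Eb^2\le C(D+\log n)^2$. Write $S_{ij}=\alpha_i\beta_j\hat G_{ij}/n^2$. The Sinkhorn updates show that $\log\alpha$ and $\log\beta$ each oscillate by at most $2b$. Since $S$ has mass one, $|\log(\alpha_i\beta_j)|\le5b$.

It follows that $\log(S_{ij}/\hat W_{ij})$ is a function of $i$ plus a function of $j$, each bounded by $Cb$. Thus
$$\sum_{ij}(S_{ij}-\hat W_{ij})\log\frac{S_{ij}}{\hat W_{ij}}\le Cb\,(\delta+\mathrm{err}).$$
The inequality $(s-t)\log(s/t)\ge2(s-t)^2/(s+t)$ and Cauchy–Schwarz now give
$$\|S-\hat W\|_1^2\le C(1+\mathrm{err})\,b\,(\delta+\mathrm{err}).$$
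Take square roots and expectations, and apply Cauchy–Schwarz twice more. ∎

### A.5 Proof of Theorem 2

**Parameters.** Choose, in order,
$$\delta=(\varepsilon/dT)^C,\qquad n=\lceil4w/\delta^2\rceil,\qquad R^2=C\big(d+\log(nT/\delta)\big),\qquad N=\big\lceil e^{C\omega^2R^2}(n^2T/\delta)^C\big\rceil.$$
Then $n\le e^{Cde^{-T}}(dT/\varepsilon)^C$ and $N\le e^{CK}(dT/\varepsilon)^C$. The bound of Lemma 4 is at most $\varepsilon/4$.

By (A4), with probability at least $1-\delta$ we have $R\ge R_{y_j}$ for all $j$. Apply Lemmas 2 and 3 with accuracy $\delta/n^2$. Except with probability $3\delta$, the $n^2$ particle outputs can then be coupled to equal exact samples of the $\nu_{y_j}$.

**Discretisation.** Put $J=nNdT/\delta$. Use Euler steps of size $\Delta t$ in (2) and (3), and Riemann sums for the weights. Drive the exact and discretised algorithms by the same Brownian motions, and couple their random selections maximally.

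By Markov's inequality, except with probability $\delta$, all samples have norm at most $J^C$ and all Brownian blocks have $\frac13$-Hölder norm at most $J^C$. The exact paths then obey bounds of the same form.

For small $\Delta t$, the map $x\mapsto x+\Delta t\,\tilde f(x)$ is nonexpansive in the norm $|Mx|$, so local errors simply add. While the selections agree, paths and log-weights therefore differ by at most $J^C\Delta t^{1/3}$. There are at most $J^C$ selections, so all of them agree except with probability $J^C\Delta t^{1/3}$.

The Euler map for (3) is nonexpansive in $\zeta$ by (A1). On $[0,T-s]$ we have $\Gamma\ge s^2$, so the right side of (3) is $J^Cs^{-4}$-Lipschitz in $(t,Z)$. On $[T-s,T]$ it is bounded by $L|\zeta|$. The errors in $X^{ij}$ and $\log G_{ij}$ are thus at most
$$J^C\big(\Delta t^{1/3}s^{-4}+s\big).$$
Take $s=\Delta t^{1/15}$ and $\Delta t=J^{-C}$ with $C$ large. All errors and failure probabilities above are then at most $\delta$. Lemma 4 applies to the computed weights, replaced by the exact ones on the failure event. The output is therefore $\varepsilon/2$-accurate.

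**Cost.** Sinkhorn reaches tolerance $\delta$ within $C\delta^{-2}\log(\sum\hat G_{ij}/\min\hat G_{ij})$ iterations [1, Theorem 2]. On the good event this is at most $J^C$, and we stop the algorithm if it exceeds that budget. The total cost is $J^C\le e^{CK}(dT/\varepsilon)^C$. ∎

### A.6 Hidden routes

From now on constants are absolute. Write $x=(a,x_\perp)\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathbb G$ be the bridge from $x$ to $y$ of the linear drift $(-\lambda a,-2x_\perp)$, with $\lambda\in\{1,2\}$. Fix orthonormal vectors $u_1,\dots,u_k\perp e_1$ and a scale $\ell$ with
$$C\log(dT)\le\ell^2,\qquad k\ell^2\le d.$$

Let $\bar x,\bar y\in\{0,\sqrt d\,e_1\}$ be the means of the marginals. Call $(x,y)$ *good* if $x-\bar x$ and $y-\bar y$ have norm at most $2\sqrt d$, and components at most $\ell/2$ in absolute value along $e_1,u_1,\dots,u_k$. Under any coupling of the Gaussian marginals, the endpoints are good with probability at least $1-e^{-c\ell^2}\ge0.95$.

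Let $\bar a_t$ be the mean first coordinate of the linear bridge from $\bar x$ to $\bar y$. For $t_0\in[1,T-1]$, let $\chi$ be the trapezoid equal to $1$ for $|t-t_0|\le\frac12$ and to $0$ for $|t-t_0|\ge1$.

**Lemma 5 (Cost of a detour).** *There is a constant $R_*$ such that, for good endpoints, the event*
$$\mathcal T=\big\{|a_t-\bar a_t|\le\ell,\ \ |\langle X_t,u_i\rangle-3\ell\chi(t)|\le\ell,\ \ |X_t|\le R_*\sqrt d\ \text{ for all }t,i\big\}$$
*has $\mathbb G(\mathcal T)\ge e^{-Ck\ell^2}$.*

*Proof.* In each coordinate, the mean of the bridge combines the endpoints with nonnegative coefficients of sum at most one. So the mean is within $\ell/2$ of $\bar a_t$ along $e_1$, and within $\ell/2$ of $0$ along each $u_i$.

Let $\mathcal K$ be the symmetric convex set of paths whose components along $e_1,u_1,\dots,u_k$ stay within $\ell/2$ of zero and whose norm stays below $C\sqrt d$. A stationary path is a centred bridge plus an independent centred Gaussian path. Anderson's inequality and (6) therefore show that the centred bridge lies in $\mathcal K$ with probability at least $1-e^{-c\ell^2}\ge\frac12$.

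The shift $\xi=3\ell\chi\sum_iu_i$ has squared Cameron–Martin norm $\frac12\int(|\dot\xi|^2+4|\xi|^2)\le Ck\ell^2$. By the Cameron–Martin formula and symmetry, $\xi+\mathcal K$ has probability at least $\frac12e^{-Ck\ell^2}$. Adding the mean maps this set into $\mathcal T$. ∎

The proof also shows that the linear bridge keeps $|\langle X_t,u_i\rangle|\le\ell$ at all times with probability at least $1-e^{-c\ell^2}$, as used in Section 4.

Fix a smooth nondecreasing $\eta$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. Put $\theta(x)=1-\eta(|x|^2/(R_*^2d))$. Then
$$|\nabla\theta|\le C/\sqrt d,\qquad\|\nabla^2\theta\|_{\rm op}\le C/d,\qquad|\partial_a\theta|\le C|a|/d.$$
Write $\mathrm{occ}$ for the time that a path spends in a specified set $H$.

**A non-gradient route.** Let $\gamma$ be a smooth function of $x_\perp$ with values in $[0,1]$. Assume that $\gamma=1$ when all $\langle x,u_i\rangle\ge2\ell$, and $\gamma=0$ when all $|\langle x,u_i\rangle|\le\ell$. Define
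$$f(x)=-2x+g_1(x)e_1,\qquad g_1=\beta\gamma\theta,\qquad\beta=Ak\ell^2/\sqrt d,\qquad H=\{\gamma\theta>0\}. \tag{15}$$
This force pushes towards the target, but only on paths that step sideways into $H$. With $V=|x|^2$ we have $\tilde f=-2x-g_1e_1$ and $\kappa=2ag_1-\beta\gamma\,\partial_a\theta$. Thus both $\sup|\nabla g_1|$ and the defect are at most
$$C\beta\big(\mathrm{Lip}\,\gamma+d^{-1/2}\big). \tag{16}$$

**Lemma 6.** *There are constants $A\ge2$ and $\tau>0$ with the following property. Let $k\ell^2\le d/A^2$, $\bar x=0$ and $\bar y=\sqrt d\,e_1$. For good endpoints, the bridge of (15) satisfies $\mathbb Q^{xy}(\mathrm{occ}\le\tau)\le e^{-k\ell^2}$.*

*Proof.* Take $\lambda=2$ and $t_0=T-1$. Under $\mathbb G$, the first coordinate solves $da=(-2a+b_t)dt+\sqrt2\,dB$, where
$$b_t=\frac{2e^{-2s}(y_1-e^{-2s}a_t)}{\Sigma_s},\qquad s=T-t,\qquad\Sigma_s=\tfrac12(1-e^{-4s}).$$
Gaussian conditioning gives
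$$\mathbb Eb_t=\frac{2e^{-2s}(y_1-e^{-2T}x_1)}{\Sigma_T},\qquad\mathrm{Var}\,b_t\le\frac{4e^{-4s}}{\Sigma_s}.$$
Hence $0\le\mathbb Eb_t\le C\sqrt d$ for all $t$, and $\mathbb Eb_t\ge c\sqrt d$ for $|t-t_0|\le\frac12$. The standard deviation of $b_t$ has bounded integral. By Minkowski's inequality, $\int_0^T|b_t-\mathbb Eb_t|dt$ is sub-Gaussian at a constant scale.

Girsanov's formula for bridges [9] states that $d\mathbb Q^{xy}=\mathcal D\,d\mathbb G/\mathbb G[\mathcal D]$, where
$$\mathcal D=\exp\Big(\tfrac12\int g_1\,(da+2a\,dt)-\tfrac14\int g_1^2dt\Big)=\exp\Big(\tfrac12\int g_1\,\mathbb Eb_t\,dt\Big)\,\mathcal D'.$$
Here
$$\log\mathcal D'=\tfrac12\int g_1(b_t-\mathbb Eb_t)\,dt+\mathcal M-\tfrac12\langle\mathcal M\rangle,\qquad\mathcal M=\tfrac1{\sqrt2}\int g_1\,dB.$$
On $\{\mathrm{occ}\le2\}$ we have $\langle\mathcal M\rangle\le\beta^2\le k\ell^2$. The exponential supermartingale inequality and Cauchy–Schwarz give
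$$\mathbb G[(\mathcal D')^{\pm1};\mathrm{occ}\le2]\le e^{Ck\ell^2}.$$
Since $\beta\sqrt d=Ak\ell^2$, it follows for $\tau\le2$ that
$$\mathbb G[\mathcal D;\mathrm{occ}\le\tau]\le e^{(CA\tau+C)k\ell^2}.$$

On $\mathcal T$ we have $\mathrm{occ}\le2$, and $g_1=\beta$ for $|t-t_0|\le\frac12$. By Cauchy–Schwarz and Lemma 5,
$$\mathbb G[\mathcal D]\ge e^{cAk\ell^2}\,\mathbb G[\mathcal D';\mathcal T]\ge e^{cAk\ell^2}\frac{\mathbb G(\mathcal T)^2}{\mathbb G[1/\mathcal D';\mathcal T]}\ge e^{(cA-C)k\ell^2}.$$
The constants do not depend on $A$ or $\tau$. Choose $\tau$ small and then $A$ large. ∎

**An equilibrium route.** A quadratic potential with slowest rate exactly $1$ leaves no room for a perturbation that preserves $\nabla^2V\succeq I$. We first replace it by a more convex potential with the same action along the relevant paths.

Choose a smooth $U:\mathbb R\to\mathbb R$ with
$$U'(z)=\sqrt{z^2-1}\ \text{ for }z\ge2,\qquad1\le U''\le2,\qquad U'(z)^2\ge z^2-1\ \text{ for all }z. \tag{17}$$
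To construct it, set $U'(2)=\sqrt3$. Let $U''-1$ equal $z/\sqrt{z^2-1}-1$ times a cutoff that rises from $0$ at $z=\frac32$ to $1$ at $z=2$. Then $U'\ge\sqrt{z^2-1}$ on $[1,2]$ and $U'(z)<z$ for $z\le2$. These two facts give the last condition in (17).

Let $\phi$ be smooth, supported in $[-3,3]$, and nonincreasing on $[-1,\infty)$, with $\phi'=-1$ on $[-1,2]$. Take $k=1$, $u=u_1$ and $0<\tau\le\frac13$. Set
$$r=\frac{\sqrt d}{3\cosh(T/2)},\qquad\ell=\tau r,\qquad H=\{\langle x,u\rangle>\ell,\ \theta>0\},$$
$$V=r^2U(a/r)+|x_\perp|^2+\Phi,\qquad\Phi=\epsilon_0\,\ell^2\,\phi\Big(\frac{a-3r}\ell\Big)\,\eta\Big(\frac{\langle x,u\rangle}\ell\Big)\,\theta(x). \tag{18}$$
We have $\|\nabla^2\Phi\|_{\rm op}\le C\epsilon_0$. On the support of $\Phi$, $a/r\in[2,4]$, so $U''\ge4/\sqrt{15}>1$. A small constant $\epsilon_0$, independent of $\tau$, therefore gives $I\preceq\nabla^2V\preceq3I$. Also $|\nabla V(0)|\le3r\le\sqrt d$.

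**Lemma 7.** *There is a constant $\tau$ with the following property. Let $de^{-T}\ge C\log(dT)$ and $\bar x=\bar y=\sqrt d\,e_1$. For good endpoints, the bridge of $f=-\nabla V$ satisfies $\mathbb Q^{xy}(\mathrm{occ}\le\tau)\le e^{-\ell^2}$.*

*Proof.* Once $\tau$ is fixed, the hypothesis gives $\ell^2\ge C\log(dT)$ and $T\le\log d\le\ell^2$. Take $\lambda=1$ and $t_0=T/2$, so that $\bar a_t=3r\cosh(t-t_0)$.

For gradient drifts, the stochastic integral in (10) depends only on the endpoints. Hence $d\mathbb Q^{xy}\propto\mathcal D\,d\mathbb G$ with $\mathcal D=\exp(-\int\mathcal E(X_t)dt)$ and
$$\mathcal E=\tfrac14\big(|\nabla V|^2-a^2-4|x_\perp|^2+r^2\big)-\tfrac12\big(\Delta V-2(d-1)\big).$$
The terms $x_\perp\cdot\nabla_\perp\Phi$, $|\nabla\Phi|^2$ and $\Delta\Phi$ are $O(\ell^2)$ and vanish outside $H$. The same holds for the part of $rU'\,\partial_a\Phi$ in which $\theta$ is differentiated. Therefore
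$$\mathcal E=\tfrac14\big(r^2U'(a/r)^2-a^2+r^2\big)+\tfrac12\epsilon_0\,r\ell\,U'(a/r)\,\phi'\eta\theta+O(1+\ell^2\mathbf 1_H), \tag{19}$$
with constants independent of $\tau$. By (17), the first term is nonnegative, and it vanishes for $a\ge2r$.

In particular, $\mathcal E\ge-C-Cr\ell\,\mathbf 1_H$. Since $\tau r\ell=\ell^2$,
$$\mathbb G[\mathcal D;\mathrm{occ}\le\tau]\le e^{C\ell^2}.$$

On $\mathcal T$ we have $\mathrm{occ}\le2$ and $a_t\ge3r-\ell$. So the first term of (19) vanishes, and the second is never positive. For $|t-t_0|\le\sqrt\tau/2$ we also have $\bar a_t-3r\le\ell$. On this interval $\phi'=-1$, $\eta=\theta=1$ and $U'\ge\sqrt3$. Thus, on $\mathcal T$,
$$-\int\mathcal E\,dt\ge c\,r\ell\sqrt\tau-C\ell^2=(c\tau^{-1/2}-C)\ell^2.$$
Lemma 5 gives $\mathbb G[\mathcal D]\ge e^{(c\tau^{-1/2}-C)\ell^2}$. Choose $\tau$ small. ∎

### A.7 Proofs of Theorems 3, 4 and 1

**Proof of Theorem 3.** Let $u$ be uniform on the unit sphere of $e_1^\perp$.

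For (a), use (15) with $k=1$, $\gamma=\eta(\langle x,u\rangle/\ell)$ and $\ell=c\,\omega\sqrt d$. By (16), this instance belongs to the family when $c$ is small. For (b), use (18). In both cases $\ell^2$ is of order $K_*$.

Write $H_u$ for the hidden set. Outside its closure, the answers to queries are those of a base instance that does not depend on $u$. The marginals do not depend on $u$ either.

The Schrödinger bridge is a mixture of the $\mathbb Q^{xy}$. By Lemmas 6 and 7, its path spends time at least $\tau$ in $H_u$ with probability at least $0.9$. Suppose a solver has error at most $\ell/2$ with probability $\frac34$. Then, with probability above $\frac12$, its output spends time at least $\tau$ in
$$H'_u=\{\langle x,u\rangle\ge\ell/2,\ |x|\le(2R_*+1)\sqrt d\}.$$

For each fixed $x$, the spherical cap bound gives $\Pr_u(x\in H'_u)\le e^{-c\ell^2}$. Let the solver have budget $N_q$, and run it on the base instance with the same randomness. The queries and output of this run are independent of $u$. The two runs agree unless a query of the base run lies in $H'_u$, which has probability at most $N_qe^{-c\ell^2}$. The expected time that the base output spends in $H_u'$ is at most $Te^{-c\ell^2}$. By Markov's inequality,
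$$\tfrac12\le(N_q+T/\tau)\,e^{-c\ell^2}.$$
Since $\ell^2\ge C\log(dT)$, this gives $N_q\ge e^{cK_*}$. ∎

**Proof of Theorem 4.** Take a 3-CNF formula with $k$ variables and $n$ clauses. Assign to its variables $k$ coordinates $z_1,\dots,z_k$ of $x_\perp$. Choose an efficiently computable $\eta$, put $\ell=\lceil C\sqrt{\log d}\,\rceil$, and use (15) with
$$\gamma=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}\big(1-\eta(\pm z_i/\ell)\big)\Big),$$
where each sign is that of the literal.

Since $\mathrm{Lip}\,\gamma\le Cn/\ell$, the bound (16) is at most $Ckn\ell/\sqrt d$. For some $d$ polynomial in $kn$, this is at most $d^{-1/2+\alpha}$, and also $k\ell^2\le d/A^2$.

At any point within distance less than $\ell$ of $H$, the signs of $z$ satisfy the formula. If the formula is satisfiable, let $u_i$ be the coordinate vectors signed by a satisfying assignment. Then $\gamma$ meets the hypotheses of Lemma 6. Evaluating the output of a $\frac14$-accurate solver at a uniformly random time thus gives a satisfying assignment with probability at least $\tau/(2T)$. Repeating $O(T)$ times and checking each candidate places 3-SAT in $\mathsf{RP}$. ∎

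**Proof of Theorem 1.** The upper bound is Theorem 2. For the lower bound, apply Theorem 3 to the family with the larger $K_*$, so that $K_*\ge K/2$. If its hypothesis fails, then $K\le C\log(dT)$, and the claim follows from $\mathrm{Comp}\ge1$. ∎
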